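# The price of breaking ties in dynamic treatment regimes for survival outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho, Holloway, Couper and Kosorok suggest ranking treatment regimes by the survival probability at a landmark time and breaking ties by the truncated mean survival time. In the population, the tie-break costs no landmark survival. We determine what it costs in estimation. Suppose an estimator finds the composite optimum, however slowly, at each fixed law whose survival probabilities are $s$-smooth in $d$ covariates. Its best possible landmark regret over $\beta$-smooth laws, $\beta\ge s$, then has order $n^{-\gamma/(2\gamma+d)}$, where $\gamma=\min(\beta,2s)$. We attain this rate exactly in simple randomized trials. We attain it up to an arbitrarily slowly growing factor with multiple stages, random visit times and history-dependent censoring.

## 1 Introduction

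Two treatments can give the same chance of surviving one year and very different prospects afterward. A therapy may act with a delay, or a decision may fall too close to the landmark time to affect survival up to it. A regime that maximizes only the landmark survival probability chooses arbitrarily between such treatments.

Cho et al. (2023) estimate dynamic treatment regimes by backward recursion on survival curves. Their consistency theorems and polynomial rates cover two criteria, the survival probability $S(t_0)$ and the truncated mean. For practice they suggest a third, the composite criterion $\{S(t_0),E(T\wedge\tau)\}$ ordered lexicographically. It appears in their simulations but not in their theorems.

Every composite-optimal regime maximizes $S(t_0)$, so the second component appears to be free. We ask whether it is still free when the regime is estimated. After $t_0$, all treatments are known to be tied on the first component. Before $t_0$, ties must be detected, and an estimator that detects them may mistake a small benefit for a tie.

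Several methods address prioritized outcomes; see Table 1. Duke et al. (2024) and Zhou et al. (2024) regard differences below a fixed threshold as ties. This changes the target, and their theory excludes probability mass at the threshold. Tekin and Turğay (2018) treat exact ties in an online problem with arbitrary contexts, using a tolerance set by a known Hölder class. In parametric models, Song et al. (2015) detect ties by penalization. None of these papers determines the unavoidable loss on the first criterion.

**Table 1.** Methods for prioritized criteria. CI, conditionally independent.

| Method | Stages | Censoring | Tolerance | Guarantee |
|---|---|---|---|---|
| This paper | finite | CI | data-driven | consistency, upper and lower rates |
| Cho et al. | finite | CI | none | for the scalar criteria only |
| Duke et al. | finite | none | fixed | for the thresholded target |
| Zhou et al. | one | CI | fixed | for the thresholded target |
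| Tekin and Turğay | one, online | none | preset | average regret $\tilde O(n^{-s/(3s+d)})$, $s\le1$ |

We show that the tie-break is free up to twice the smoothness at which it is required to work, and no further. For example, take ten covariates and an estimator that is consistent for the composite criterion under a Lipschitz assumption, the smoothness used by Cho et al. Its worst-case landmark regret cannot fall faster than $n^{-1/7}$ on any Hölder class, however smooth. Without the tie-break, rates arbitrarily close to $n^{-1/2}$ are available on smooth classes.

The factor two is familiar from adaptive confidence balls (Cai and Low, 2006; Robins and van der Vaart, 2006; Bull and Nickl, 2013), and our tolerance borrows their device of estimating an estimator's error. Their lower bounds rest on uniform coverage. Ours requires only convergence of the regime's value at each fixed law.

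Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2 The method

### 2.1 Data setup and notation

Time is recorded in whole units, such as days. Let $T\in\{0,\dots,\tau\}$ be the truncated failure time and $S(t)=\mathrm{pr}(T>t)$, and fix $t_0\le\tau-2$. We observe $n$ independent patients.

At the start of period $t<\tau$, a patient who is alive and under observation has history $H_t$ and receives a treatment $A_t$ from a finite feasible set. This set is a singleton when there is no visit, so the number and timing of visits may be random and associated with failure. The patient is then either censored or followed through the period. In the latter case $\delta_t=1$, and we see whether $T>t$ and, if so, $H_{t+1}$. In all other cases $\delta_t=0$.

Let $K_t(dh'\mid h,a)$ be the law of $H_{t+1}$ on the event $T>t$, given $H_t=h$, $A_t=a$ and $\delta_t=1$. We assume stable unit treatment values, sequential ignorability, and censoring that is independent of the future given $(H_t,A_t)$. The sub-probability kernels $K_t$ then generate the survival curve $S^\pi$ of every regime $\pi$.

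A history has a finite-valued part, which includes visit times and past treatments and determines the feasible set. It also has at most $d$ covariates in $[0,1]$, where $d\ge1$. Thus $X_t=(t,H_t,A_t)$ lies in a known finite disjoint union $\mathcal X$ of unit cubes, which we call the design. Write $\lambda$ for Lebesgue measure on $\mathcal X$ and $\|\cdot\|$ for the $L_2(\lambda)$ norm. Functions of the history are regarded as functions on $\mathcal X$, and a subscript $t$ restricts them to period $t$. Put
$$\nu(\cdot)=\sum_t\mathrm{pr}(\delta_t=1,\ X_t\in\cdot),$$
and let $\nu^\pi$ be the same measure under $\pi$ without censoring.

The value of $\pi$ has components $\mathcal V_1(\pi)=S^\pi(t_0)$ and $\mathcal V_2(\pi)=\sum_{t<\tau}S^\pi(t)$. Let $(\mathcal V_1^*,\mathcal V_2^*)$ be its lexicographic maximum.

**Definition 1.** An estimator $\hat\pi$ is *consistent* at a law $P$ if $\mathcal V_j(\hat\pi)\to\mathcal V_j^*$ in probability for $j=1,2$. Its *landmark regret* is $R(\hat\pi)=\mathcal V_1^*-\mathcal V_1(\hat\pi)$.

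Given weights $w_t$ and nonempty treatment sets $\mathcal C(h)$, consider the recursion
$$v_\tau=0,\qquad q_t=K_t(w_t+v_{t+1}),\qquad v_t(h)=\max_{a\in\mathcal C(h)}q_t(h,a).\tag{1}$$
Telescoping gives, for every regime,
$$E\,v_0(H_0)-\sum_t w_tS^\pi(t)=\int(v-q)\,d\nu^\pi.\tag{2}$$

Let $(Q,V)$ solve (1) with $w_t=1(t=t_0)$ and all feasible treatments allowed. Put $\Delta=V-Q$ and $\mathcal B(h)=\{a:\Delta(h,a)=0\}$. By (2), $R(\pi)=\int\Delta\,d\nu^\pi$, so a regime maximizes $\mathcal V_1$ exactly when it almost surely chooses from $\mathcal B$. Let $(Q',V')$ solve (1) with $w_t=1$ and $\mathcal C=\mathcal B$. Then (2) gives $\mathcal V_2^*=E\,V'_0(H_0)$.

### 2.2 Overview of the method

Split the patients into a fixed number of equal subsamples. Every fit and every average below uses a fresh one.

The *regression recursion* estimates (1) backward in time. Among patients with $\delta_t=1$, regress $1(T>t)\{w_t+\hat v_{t+1}(H_{t+1})\}$ on $X_t$ by least squares, fitting a polynomial of fixed degree in each grid cell of side $\ell$. Clip the fit to $[0,\tau]$ to obtain $\hat q_t$, and maximize over the permitted treatments to obtain $\hat v_t$. No model for censoring or treatment assignment is needed.

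To estimate $\mathcal B$, we measure the error of a pilot estimate of $Q$ through its residuals. Fix $s>0$ and put
$$r_n=n^{-2s/(4s+d)}.$$
Let $b$ be the largest power of $1/2$ not exceeding $n^{-2/(4s+d)}$. Let $\Pi_b$, with kernel $\Pi_b(\cdot,\cdot)$, be the $L_2(\lambda)$ projection onto piecewise polynomials of degree less than $s$ on cells of side $b$. Choose $M_n\to\infty$, as slowly as desired, with $1\le M_n\le\log n$.

**Algorithm 1.** The composite regime estimator.

1. Obtain a pilot estimate $\hat Q:\mathcal X\to[0,\tau]$ by any method. Put $\hat V=\max_a\hat Q$, $\hat V_\tau=0$ and $\hat\Delta=\hat V-\hat Q$.
2. Let $\bar\Psi_1,\bar\Psi_2$ be two subsample means of
$$\Psi=\sum_t\delta_t\Big[1(T>t)\{1(t=t_0)+\hat V_{t+1}(H_{t+1})\}-\hat Q(X_t)\Big]\Pi_b(\cdot,X_t).$$
Put $\hat D=\langle\bar\Psi_1,\bar\Psi_2\rangle_+^{1/2}+\|\hat Q-\Pi_b\hat Q\|+r_n$.
3. Put $\bar\epsilon=\min(M_n\hat D,\hat D^{1/2})$. Let $\hat\epsilon$ be the least $u\ge0$ with $\lambda(u<\hat\Delta\le\bar\epsilon)\le M_n^{-2}$. Put $\hat{\mathcal B}(h)=\{a:\hat\Delta(h,a)\le\hat\epsilon\}$.
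4. Run the regression recursion with $w_t=1$, sets $\hat{\mathcal B}$, degree zero and $\ell\asymp n^{-1/(2+d)}$. Return the maximizing treatments as $\hat\pi$.

Step 3 first takes a tolerance somewhat larger than the measured error. It then lowers that tolerance as far as it can while reclassifying only a vanishing fraction of histories.

## 3 Theoretical properties

**Assumption 1 (Positivity and bounded densities).** For each feasible $a$, $\mathrm{pr}(A_t=a,\delta_t=1\mid H_t)\ge1/L$. The measure $\nu$ has a density $f$ with $1/L\le f\le L$.

**Assumption 2 (Smooth landmark survival).** On each cube of $\mathcal X$, the Hölder norm $\|Q\|_s$ is at most $L$.

The norm $\|\cdot\|_s$ bounds the function, its derivatives of order less than $s$, and the $(s+1-\lceil s\rceil)$-Hölder constants of the highest of these. Thus $s=1$ means Lipschitz. Let $\mathcal P_s(L)$ be the set of laws satisfying both assumptions, and put $\mathcal P_s=\bigcup_L\mathcal P_s(L)$. We assume no smoothness of $f$, of the censoring probabilities or of $Q'$. None of our estimators uses $L$.

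### 3.1 Benefits that every consistent estimator overlooks

A *simple trial* has a covariate $Z$ uniform on $[0,1]^d$ and two equally randomized arms at time zero. It has no censoring and no later covariates or decisions.

Put $c_0=1/\{4(\tau+1)\}$. For $g:[0,1]^d\to[-1,1]$, define the simple trial $P_g$ by modifying the uniform law of $T$ on $\{0,\dots,\tau\}$:

- Arm 1 moves mass $c_0g(Z)$ from $t_0$ to $t_0+1$.
- Arm 0 moves mass $2c_0$ from $\tau-1$ to $\tau$.

Up to additive constants,
$$\mathcal V_1(\pi)=c_0\int g\pi,\qquad \mathcal V_2(\pi)=c_0\int(g-2)\pi,\tag{3}$$
so the composite optimum gives arm 1 exactly where $g>0$. Let $u_n(g)=E_g\int\hat\pi(z)\,dz$ be the expected fraction of future patients given arm 1.

**Theorem 1 (Overlooked benefits).** *Suppose $\hat\pi$ is consistent at $P_g$ for every $g\ge0$ with $\|g\|_s\le1$. For each $\eta\in(0,1)$ there are a constant $c>0$ and an infinitely differentiable $g_0\ge0$, with $\|g_0\|_s\le1/2$, such that*
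$$\limsup_{n\to\infty}u_n(g_0+cr_n)\le\eta.$$

In these trials arm 1 is strictly better for every patient, and its benefit is of larger order than $n^{-1/2}$. Yet for small $\eta$, the estimator withholds it from nearly everyone at every large sample size.

### 3.2 Convergence properties of the regime estimator

**Theorem 2 (Consistency and regret for any pilot).** *Let $P\in\mathcal P_s(L)$ and $E\|\hat Q-Q\|^2\le\varepsilon_n^2$. Algorithm 1 has the following properties.*

*(a) If $\varepsilon_n\to0$, it is consistent at $P$.*

*(b) $E\,R(\hat\pi)\le CM_n(\varepsilon_n+r_n)$, where $C$ depends only on $s$, $L$ and the design.*

*(c) Suppose also that $\lambda(0<\Delta\le u)\le Lu^\kappa$ for all $u>0$, and that $\varepsilon_n=O(n^{-c})$, for some $\kappa,c>0$. Then*
$$R(\hat\pi)=O_P\big(\varepsilon_n^{2(1+\kappa)/(2+\kappa)}\big),$$
*uniformly over such laws.*

The rate in (c) is the one Qian and Murphy (2011) give for a plug-in rule that ignores ties. A margin condition therefore removes the $r_n$ term, even when exact ties have positive probability.

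Our main result combines the lower and upper bounds.

**Theorem 3 (The optimal rate).** *Let $0<s\le\beta$, $\gamma=\min(\beta,2s)$ and $\rho_n=n^{-\gamma/(2\gamma+d)}$.*

*(a) If $\hat\pi$ is consistent at every simple trial in $\mathcal P_s$, then for some $L$,*
$$\liminf_{n\to\infty}\ \rho_n^{-1}\sup_{P\in\mathcal P_\beta(L),\ P\text{ simple}}E_PR(\hat\pi)>0.$$

*(b) In every design, Algorithm 1 with a piecewise polynomial pilot is consistent throughout $\mathcal P_s$. For every $L$, it satisfies*
$$\sup_{P\in\mathcal P_\beta(L)}E_PR(\hat\pi)=O(M_n\rho_n).$$

*(c) For simple trials, a modified estimator satisfies (b) with $O(\rho_n)$ in place of $O(M_n\rho_n)$.*

Without the tie-break, the optimal rate is $n^{-\beta/(2\beta+d)}$, as in classification (Yang, 1999). By (c), the tie-break costs at most a constant factor in simple trials when $\beta\le2s$. This differs from parametric problems, where detecting a zero consistently is incompatible with the minimax rate (Leeb and Pötscher, 2008). When $\beta>2s$, the cost is a power of $n$.

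Letting $s$ tend to zero in (a) gives the following contrast with the polynomial rates for scalar criteria.

**Corollary 1 (No polynomial rate without a smoothness floor).** *Suppose $\hat\pi$ is consistent at every simple trial in $\bigcup_{s>0}\mathcal P_s$. Then for all $\beta,\eta>0$ there is an $L$ such that $n^\eta\sup_{P\in\mathcal P_\beta(L)}E_PR(\hat\pi)\to\infty$.*

## 4 Discussion

An analyst who adopts the composite criterion implicitly chooses a smoothness $s$ at which ties will be broken correctly. That choice limits landmark performance even in populations that turn out to be much smoother. No regression method or tuning rule avoids the limit, since Theorem 1 concerns all estimators. Using the mean only after $t_0$ does avoid it, but gives up the lexicographic optimum when earlier ties occur.

Several questions remain. We have not removed the factor $M_n$ in general designs. The upper bounds use a fixed time grid, and their constants depend on it. Finally, the proof of Theorem 1 uses consistency at laws whose tie sets may be very irregular. Geometric assumptions on those sets may lower the price, as the margin condition does.

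## Supplementary material

Constants $C$ may change from line to line and depend only on the design, $s$, $\beta$, $\kappa$ and $L$. By Taylor's theorem, piecewise polynomials of degree at least $\lceil s\rceil-1$ on cells of side $\ell$ approximate a function $q$ within $C\|q\|_s\ell^s$. We also use
$$b^s\asymp r_n,\qquad b^{-d/2}/n\asymp r_n^2.\tag{4}$$

### A Preliminary lemmas

The sub-probability law of $H_{t+1}$ is $\nu_tK_t$. By positivity, it is at most $L\nu_{t+1}(\cdot,a)$ for each feasible $a$. Induction gives $\nu_t^\pi\le L^{t+1}\nu_t$, and Jensen's inequality gives $\int(K_tv)^2d\nu_t\le L\int v^2d\nu_{t+1}$. Hence
$$\nu^\pi\le C\lambda,\qquad\|K_tv\|\le C\|v\|.\tag{5}$$

**Lemma 1.** *Under Assumption 1, run the regression recursion with $0\le w_t\le1$ and with sets $\hat{\mathcal C}$ computed from other data. Let $q$ solve (1), and let $\Pi_\ell$ project onto the piecewise polynomials used. Then*
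$$E\|\hat q-q\|^2\le C\big\{(n\ell^d)^{-1}+\|q-\Pi_\ell q\|^2+E\lambda(\hat{\mathcal C}\ne\mathcal C)\big\}.$$
*In particular, step 4 of Algorithm 1 gives a consistent regime whenever $\lambda(\hat{\mathcal B}\ne\mathcal B)\to0$ in probability.*

*Proof.* Condition on $\hat{\mathcal C}$ and the later fits. The period-$t$ responses are bounded and have regression function $\bar q_t=K_t(w_t+\hat v_{t+1})$. Let $\tilde q_t$ be its $L_2(\nu)$ projection onto the piecewise polynomials.

In a cell $I$, take an $L_2(\lambda)$-orthonormal polynomial basis $\varphi$, so that $|\varphi|^2\le C/\lambda(I)$. The Gram matrix $\int_I\varphi\varphi^\top d\nu$ has eigenvalues at least $1/L$. By Chebyshev's inequality, its empirical version has eigenvalues at least $1/(2L)$, except with probability at most $C/\{n\lambda(I)\}$. Because of clipping, the exceptional event contributes at most $C/n$ to the expected squared error on $I$.

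Otherwise, the fitted coefficients differ from those of $\tilde q_t$ by the inverse empirical Gram matrix times a centred average. That average has second moment at most $C/n$. Clipping only moves the fit toward $q_t$, so summing over cells gives
$$E\|\hat q_t-q_t\|^2\le C(n\ell^d)^{-1}+2E\|\tilde q_t-q_t\|^2.$$
Next, $\|\tilde q_t-q_t\|\le C(\|\bar q_t-q_t\|+\|q_t-\Pi_\ell q_t\|)$, and by (5),
$$\|\bar q_t-q_t\|^2\le C\{\|\hat q_{t+1}-q_{t+1}\|^2+\lambda(\hat{\mathcal C}\ne\mathcal C)\}.$$
Backward induction proves the bound.

In step 4, $\|Q'-\Pi_\ell Q'\|\to0$ because $Q'\in L_2(\lambda)$. Hence $E\|\hat q-Q'\|^2\to0$. Where $\hat{\mathcal B}=\mathcal B$, the chosen treatment has $\Delta=0$ and $0\le V'-Q'\le2\max_a|\hat q-Q'|$. Elsewhere both differences are bounded. Consistency follows from (2) and (5). ∎

The next lemma is the standard variance bound for a quadratic functional (Bickel and Ritov, 1988; Robins and van der Vaart, 2006).

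**Lemma 2.** *Let $\Psi$ be a random element of an $N$-dimensional inner product space, with mean $m$ and $\mathrm{var}\langle\Psi,u\rangle\le C\|u\|^2$ for all $u$. Let $U=\langle\bar\Psi_1,\bar\Psi_2\rangle$ and $\sigma^2=N^{1/2}/n$. Then*
$$E|U|\le C(\|m\|^2+\sigma^2),\qquad E(U_+^{1/2}-\|m\|)^2\le C\sigma^2.$$

*Proof.* Let $\Sigma$ be the covariance of $\Psi$ and $n'\asymp n$ the subsample size. Then $EU=\|m\|^2$ and
$$\mathrm{var}\,U=2\langle m,\Sigma m\rangle/n'+\mathrm{tr}(\Sigma^2)/n'^2\le C(\|m\|^2\sigma^2+\sigma^4).$$
This gives the first bound. For the second, bound $(U_+^{1/2}-\|m\|)^2$ by $(U-EU)^2/\|m\|^2$ when $\|m\|\ge\sigma$, and by $|U-EU|$ otherwise. ∎

### B Proof of Theorem 1

The proof combines a mixture argument from nonparametric testing (Ingster and Suslina, 2003) with an accumulation of perturbations, as in individual lower bounds (Birgé, 1986). Its main point is that a benefit shared by all patients can be imitated by one confined to very few of them.

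By (3), consistency at $P_g$ implies
$$u_n(g)\to\lambda(g>0).\tag{6}$$
Suppose the theorem fails for some $\eta$. Then, for every smooth $g_0\ge0$ with $\|g_0\|_s\le1/2$ and every $c>0$,
$$u_n(g_0+cr_n)>\eta\quad\text{for infinitely many }n.\tag{7}$$

*Step 1.* Fix such a $g_0$ and $\epsilon\in(0,1/2)$. We show that there are arbitrarily large $n$ and smooth $\xi\ge0$ with
$$\|\xi\|_s\le\epsilon,\qquad\lambda(\xi>0)\le\epsilon,\qquad u_n(g_0+\xi)\ge\eta-2\epsilon.\tag{8}$$

Take a smooth $\psi\ge0$, supported in $[-1,1]^d$, whose integer translates sum to one. The $N\le(2/b)^d$ functions $\psi_k(z)=\psi(z/b-k)$, $k\in\{0,\dots,1/b\}^d$, sum to one on $[0,1]^d$. At most $2^d$ of them are nonzero at any point, and $\int\psi_k\le b^d$. Let $\omega_k$ be independent Bernoulli variables with mean $p=\epsilon^2/2^d$, and put
$$\xi=\frac{cr_n}{p}\sum_k\omega_k\psi_k,\qquad\zeta=\xi-cr_n=\frac{cr_n}{p}\sum_k(\omega_k-p)\psi_k.$$

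We have $E\lambda(\xi>0)\le\epsilon^2$, so $\lambda(\xi>0)\le\epsilon$ with probability at least $1-\epsilon$. Also $\|\xi\|_s\le C(c/p)r_nb^{-s}\le Cc/p$, which is at most $\epsilon$ for small $c$.

For one observation, the likelihood ratio of $P_{g_0+\xi}$ to $P_{g_0+cr_n}$ has the form $1+\zeta(Z)Y$. Here $Y$ does not depend on $\omega$, $|Y|\le1/3$, and $E(Y\mid Z)=0$ under the second law. Let $y(z)=E(Y^2\mid Z=z)$, and let primes denote an independent copy of $\omega$. The chi-squared divergence of the mixture of $n$-sample laws from $P^n_{g_0+cr_n}$ satisfies
$$1+\chi^2=E\Big(1+\int\zeta\zeta'y\Big)^n\le E\exp\{(\omega-p)^\top\Gamma(\omega'-p)\},$$
where $\Gamma_{kl}=n(cr_n/p)^2\int\psi_k\psi_l\,y$.

The matrix $\Gamma$ is symmetric with nonnegative entries. Its row sums, and hence its operator norm, are at most $n(cr_n/p)^2b^d$. Apply Hoeffding's lemma to $\omega$ given $\omega'$, and use $|\omega'-p|^2\le N$ and (4):
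$$1+\chi^2\le\exp(N\|\Gamma\|_{\rm op}^2/8)\le\exp\{C(c/p)^4\}.$$
For small enough $c$, the total variation distance is therefore at most $\epsilon$ for all $n$. At each $n$ in (7) we get $E_\omega u_n(g_0+\xi)\ge\eta-\epsilon$. Since $u_n\le1$, some realization satisfies (8).

*Step 2.* Set $n_0=1$. For $j\ge1$, apply Step 1 to $\xi_1+\dots+\xi_{j-1}$ with $\epsilon_j=\eta2^{-j-1}/n_{j-1}$, obtaining $n_j>n_{j-1}$ and $\xi_j$. This is permitted because $\sum_j\epsilon_j\le\eta/2$.

The function $g=\sum_j\xi_j$ is nonnegative, with $\|g\|_s\le1/2$ and $\lambda(g>0)\le\eta/2$. Subadditivity of total variation gives $|u_n(g)-u_n(\tilde g)|\le n\|g-\tilde g\|_\infty$. Hence
$$u_{n_j}(g)\ge\eta-2\epsilon_j-n_j\sum_{i>j}\epsilon_i\ge\eta-2\epsilon_j-2^{-j}.$$
The right side tends to $\eta$, contradicting (6). ∎

### C Proof of Theorem 2

We first show that $\hat D$ measures the pilot's error $e=Q-\hat Q$. Condition on the pilot. The mean of $\Psi$ is $m=\Pi_b(f\varrho)$, where
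$$\varrho_t=e_t+K_t(\hat V_{t+1}-V_{t+1}).$$
By (5), $\|\varrho_t-e_t\|\le C\|e_{t+1}\|$, with $e_\tau=0$. Put $D=\|m\|+\|\hat Q-\Pi_b\hat Q\|+r_n$.

For $u$ in the range of $\Pi_b$, the residuals are bounded, so $E\langle\Psi,u\rangle^2\le C\int u^2d\nu\le C\|u\|^2$. Lemma 2 and (4) give
$$E(\hat D-D)^2\le Cr_n^2.\tag{9}$$

For the same $u$, we have $\|u\|^2\le L\langle fu,u\rangle=L\langle\Pi_b(fu),u\rangle$, so $\|u\|\le L\|\Pi_b(fu)\|$. Taking $u=\Pi_be_t$ yields
$$\|e_t\|\le C\big(\|m_t\|+\|e_t-\Pi_be_t\|+\|e_{t+1}\|\big).$$
Since $\|Q-\Pi_bQ\|\le Cr_n$, backward induction gives $\|e\|\le CD$. Conversely, $\|m\|\le C\|e\|$ and $\|\hat Q-\Pi_b\hat Q\|\le\|e\|+Cr_n$. Combining these bounds with (9) and $\hat D\ge r_n$, we obtain
$$\|e\|/\hat D=O_P(1),\qquad E\hat D\le C(\varepsilon_n+r_n).\tag{10}$$
Write $e'=\hat\Delta-\Delta$, so that $\|e'\|\le C\|e\|$.

*(a)* By (10), both $\bar\epsilon$ and $\|e'\|/\bar\epsilon$ tend to zero in probability. The symmetric difference of $\{\hat\Delta\le\bar\epsilon\}$ and $\{\Delta=0\}$ lies in
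$$\{|e'|>\bar\epsilon\}\cup\{0<\Delta\le2\bar\epsilon\}.$$
The first set has vanishing measure by Markov's inequality, and the second by continuity of measure. Replacing $\bar\epsilon$ by $\hat\epsilon$ changes a set of measure at most $M_n^{-2}$. Thus $\lambda(\hat{\mathcal B}\ne\mathcal B)\to0$ in probability, and Lemma 1 applies.

*(b)* Every chosen treatment satisfies
$$\Delta\le\hat\epsilon+|e'|.\tag{11}$$
By (2) and (5), $R(\hat\pi)\le C(M_n\hat D+\|e\|)$. Now use (10).

*(c)* By (10) and $M_n\le\log n$, we have $L(2\bar\epsilon)^\kappa\le M_n^{-2}/2$ with probability tending to one. On this event, put $u=2^{1/2}M_n\|e'\|$. If $u<\bar\epsilon$, then
$$\lambda(u<\hat\Delta\le\bar\epsilon)\le\lambda(0<\Delta\le2\bar\epsilon)+\lambda(|e'|>u)\le M_n^{-2}.$$
Hence $\hat\epsilon\le u$, which also holds trivially if $u\ge\bar\epsilon$.

It follows that $v=\varepsilon_n^{2/(2+\kappa)}$ exceeds $2\hat\epsilon$ with probability tending to one. In that case (11) shows that a chosen treatment with $\Delta>v$ has $|e'|\ge\Delta/2$, and so $\Delta\le4e'^2/v$. Therefore
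$$R(\hat\pi)\le C\big(v^{1+\kappa}+\|e'\|^2/v\big).$$
This is the stated rate, and every bound used is uniform. ∎

### D Proof of Theorem 3

Note that $\rho_n=\max\{r_n,n^{-\beta/(2\beta+d)}\}$. Let $\ell$ be the largest power of $1/2$ not exceeding $n^{-1/(2\beta+d)}$. Since $\beta\ge s$, we have $b\le\ell$.

*(a)* Under $P_g$, Assumption 1 holds uniformly in $g$, and $Q$ is affine in $g$ on each cube. Hence $P_g\in\mathcal P_\alpha\{C(1+\|g\|_\alpha)\}$ for $\alpha=s,\beta$. Apply Theorem 1 with $\eta=1/2$. The laws $P_{g_0+cr_n}$ lie in a single class $\mathcal P_\beta(L)$, and by (3) their expected regret is at least $c_0cr_n\{1/2-o(1)\}$.

The other term is Assouad's classical bound. Place a smooth nonnegative bump of height $c\ell^\beta$ inside each cell of side $\ell$, and multiply the bumps by independent uniform signs to form $g$. Then $\|g\|_\beta\le1$ for small $c$.

Changing one sign gives a chi-squared divergence of at most $Cc^2\ell^{2\beta+d}\le Cc^2/n$ per observation. For small $c$, the two sample laws are therefore within total variation distance $1/2$. At each $z$ with $g(z)\ne0$, any estimator errs with average probability at least $1/4$. Its average regret is thus at least $(c_0/4)\int|g|\asymp\ell^\beta$.

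*(b)* As the pilot, use the regression recursion for $Q$ with side $\ell$ and degree $\lceil\beta\rceil-1$. Lemma 1 gives $\varepsilon_n\to0$ on $\mathcal P_s$ and $\varepsilon_n\le Cn^{-\beta/(2\beta+d)}$ on $\mathcal P_\beta(L)$. Since $\mathcal P_\beta(L)\subset\mathcal P_s(CL)$, Theorem 2 applies.

*(c)* Here all projections use degree $\lceil\beta\rceil-1$, and norms are taken on $[0,1]^d$. Put $Y=2(2A_0-1)1(T>t_0)$. Then $G(z)=E(Y\mid Z=z)$ is the landmark contrast between the arms. Let $\theta=\|G-\Pi_\ell G\|$.

*Construction.* Let $\hat G_1,\hat G_2$ be two subsample means of $Y\Pi_\ell(\cdot,Z)$. Their errors $e_i=\hat G_i-G$ satisfy $E\|e_i\|^2\le\theta^2+C\rho_n^2$.

Apply Lemma 2 to $\Psi=Y(\Pi_b-\Pi_\ell)(\cdot,Z)$, and put $\hat\theta=U_+^{1/2}$. Since $\|G-\Pi_bG\|\le Cr_n$, we have $E(\hat\theta-\theta)^2\le Cr_n^2$. The tolerance $\epsilon=\hat\theta+\rho_n$ therefore satisfies
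$$E\epsilon\le C(\theta+\rho_n),\qquad(\theta+\rho_n)/\epsilon=O_P(1).\tag{12}$$

For each dyadic cube $I$ of side at least $\ell$, put $U_I=\int_I\hat G_1\hat G_2$. Let $W$ be the union of the cubes with $U_I\le\epsilon^2\lambda(I)$. Set $\hat{\mathcal B}=\{0,1\}$ on $W$ and $\hat{\mathcal B}=\{1(\hat G_1>0)\}$ elsewhere, and finish with step 4 of Algorithm 1.

*Regret.* Pointwise, $G^2\le2\hat G_1\hat G_2+e_1^2+e_2^2$. The maximal cubes in the union defining $W$ are disjoint, so
$$\int_WG^2\le2\epsilon^2+\|e_1\|^2+\|e_2\|^2.$$
Outside $W$, a wrong sign implies $|G|\le|e_1|$. Hence
$$E\,R(\hat\pi)\le E\int|G|\,1(\hat{\mathcal B}\ne\mathcal B)\le C(\theta+\rho_n).\tag{13}$$
On $\mathcal P_\beta(L)$ we have $\theta\le C\ell^\beta$, so this is $O(\rho_n)$.

*Consistency.* Fix a simple trial in $\mathcal P_s$. Then $\theta\to0$, and (13) implies $\lambda(G\ne0,\ \hat{\mathcal B}\ne\mathcal B)\to0$ in probability. By Lemma 1, it remains to show that $\lambda(\{G=0\}\setminus W)\to0$ in probability.

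Fix a small $\eta>0$ and a power of two $J$. Call a dyadic cube $I$ of side $J\ell$ *good* if $\lambda(I\cap\{G\ne0\})\le\eta\ell^d$. By the Lebesgue density theorem, the good cubes cover $\{G=0\}$ up to measure $o(1)$.

Let $F$ be a cell of side $\ell$ in a good cube, and write $\|\cdot\|_F$ for the $L_2(F)$ norm. Because $\Pi_\ell G$ is a polynomial on $F$, we have $\sup_F|\Pi_\ell G|\le C\ell^{-d/2}\|\Pi_\ell G\|_F$. Thus
$$\|\Pi_\ell G\|_F^2=\int_{F\cap\{G\ne0\}}G\,\Pi_\ell G\le C\eta^{1/2}\|G\|_F\|\Pi_\ell G\|_F.$$
For small $\eta$, Pythagoras' theorem now gives $\|\Pi_\ell G\|_F^2\le C\eta\|G-\Pi_\ell G\|_F^2$.

Apply Lemma 2 on each good cube, where the dimension is at most $CJ^d$. There are at most $(J\ell)^{-d}$ such cubes, so
$$E\sum_{I\text{ good}}|U_I|\le C\Big\{\eta\theta^2+\frac{J^{d/2}}{n(J\ell)^d}\Big\}\le C(\eta+J^{-d/2})(\theta+\rho_n)^2.$$
The good cubes not contained in $W$ have total measure at most $\epsilon^{-2}\sum_{I\text{ good}}|U_I|$. By (12), this is $(\eta+J^{-d/2})O_P(1)$, where the $O_P(1)$ bound does not depend on $\eta$ or $J$. Letting $n\to\infty$, and then $\eta\to0$ and $J\to\infty$, completes the proof. ∎
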